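# The Cost of Sharing Query Features Across Context Lengths in In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether one set of query features can serve an in-context classifier at every context length. The setting is binary classification with equal class probabilities, log loss, and a linear head that may be refitted at each length. Suppose that each length up to $N$ has its own $m$ features with excess loss at most $\varepsilon/2$. We show that a single encoder of width

$$O\!\left(m\cdot\min\left\{N,\ \frac1\varepsilon,\ \sqrt{\frac m\varepsilon\log\Big(e+\frac1{m\varepsilon}\Big)}\right\}\right)$$

has excess loss at most $\varepsilon$ at all these lengths. For $m\ge5$ and $\varepsilon$ below an absolute constant, we prove a worst-case lower bound that matches this up to an absolute constant, including the logarithm. The lower bound holds in smooth exponential families with a high-dimensional sufficient statistic. Thus five features can be arbitrarily accurate at each length, while an encoder shared by all lengths needs order $\sqrt{\log(1/\varepsilon)/\varepsilon}$ features. When heads are unrestricted and encoders are measured in bits, the same construction gives an exponential gap.

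## 1 INTRODUCTION

In-context learning (ICL) can be viewed as inference about a latent task (Xie et al., 2022). The optimal prediction rule then changes as examples accumulate, and so may the features needed to express it. Anonymous (2027) studies this effect for linear heads on shared query features. Theorem 1 of that paper identifies the optimal features for one context length. Its Theorem 3 shows that, in a fixed smooth exponential family, polynomial features become accurate as the length grows. Its Section 7.1 finds, in a one-dimensional example, that encoders trained at different lengths are nearly interchangeable once the head is replaced. We ask how far these findings extend:

*If every context length has a small set of good features, how many features are needed to serve all lengths together?*

For $N$ lengths with $m$ features each, concatenation gives $mN$ features, while the transfer experiment suggests about $m$. We determine the worst-case answer up to constant factors for balanced binary tasks, $m\ge5$, and small excess log loss $\varepsilon$. The overhead grows linearly in $N$ and then stops. It stops at order $\sqrt{\log(1/\varepsilon)/\varepsilon}$ for constant $m$, and at order $1/\varepsilon$ for $m\ge1/\varepsilon$.

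The closest other work we know is Cao et al. (2020), which analyzes a mismatch in the number of shots for prototypical networks. Limits on width have also been studied for softmax outputs, approximate linear embeddings, and neural processes (Yang et al., 2018; Kamath et al., 2020; Young, 2026). We know of no earlier bound on the general cost of sharing across lengths beyond concatenation.

Several of our tools are borrowed. The upper bound controls a Bayesian learning curve by a combinatorial dimension, in the spirit of Haussler et al. (1994). The lower bound uses the secret sharing scheme of Shamir (1979), and Decatur et al. (1999) earlier used codes to hide information from small samples. Its last step is the usual counting argument for sign patterns and random access codes (Ben-David et al., 2002; Ambainis et al., 2002). The new steps are a task distribution whose useful features change at every length while staying few in number, and a proof that the widths needed for its parts add up under log loss.

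## 2 PROBLEM SETUP

We use the two-class version of the model in Anonymous (2027). Logarithms are natural and all maps are measurable.

**Setup.** A *model* consists of a random task $\tau$ and two input distributions $P_{\tau,+}$ and $P_{\tau,-}$. The context $C_n$ contains $n$ independent labeled examples from each class. Independently given $\tau$, the query has a uniform label $Y\in\{\pm1\}$ and an input $X\sim P_{\tau,Y}$.

An encoder of width $m$ is a map $\phi$ from inputs to $\mathbb R^m$. A linear head predicts the log odds

$$\widehat z(X)=w(C_n)^\top\phi(X)+b(C_n).$$

The functions $w$ and $b$ are arbitrary and may be chosen separately for each $n$. Define

$$\mathcal L_n(\phi)=\inf_{w,b}\mathbb E\log\big(1+e^{-Y\widehat z(X)}\big),\qquad H_n=H(Y\mid X,C_n),\qquad \mathcal E_n(\phi)=\mathcal L_n(\phi)-H_n .$$

Here $H_n$ is the Bayes loss, which is nonincreasing in $n$. The excess loss $\mathcal E_n(\phi)$ is the expected KL error that remains after ideal head replacement. Write $\mathcal E_n^\star(m)$ for its infimum over encoders of width $m$.

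**Regular models.** We call a model *regular* if the following conditions hold.

- The classes have densities $h(x)\exp\{\eta_{\tau,y}^\top T(x)-A(\eta_{\tau,y})\}$, with natural parameter space $\mathbb R^d$.
- The Hessian of $A$ lies between two positive multiples of the identity, and each higher derivative is bounded.
- The pair $(\eta_{\tau,+},\eta_{\tau,-})$ has a smooth positive density whose logarithm has bounded derivatives of each order at least two.
- Under the task-averaged query law $\nu$, the statistic $T$ has all moments. The Bayes log odds are square integrable when the query is drawn from $\nu$ independently of the context.

A regular model satisfies the hypotheses of Theorem 3 of Anonymous (2027) for every polynomial degree. Our upper bound does not need regularity, and our lower bounds hold despite it.

**The sharing factor.** For $m\ge1$, $0<\varepsilon\le1$, and $N\in\{1,2,\dots\}\cup\{\infty\}$, put

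$$\kappa_0=\min\left\{\frac1\varepsilon,\ \sqrt{\frac m\varepsilon\log\Big(e+\frac1{m\varepsilon}\Big)}\right\},\qquad \kappa=\min\{N,\kappa_0\}.$$

## 3 FEATURES THAT SERVE EVERY LENGTH

**Theorem 1.** *In any model with $\mathcal E_n^\star(m)\le\varepsilon/2$ for all $n\le N$, there is an encoder $\phi$ of width at most $70\,m\kappa$ such that $\mathcal E_n(\phi)\le\varepsilon$ for all $n\le N$.*

A head can discard examples and reuse the features of a shorter context. New features are therefore needed only after the Bayes loss has fallen by order $\varepsilon$, which happens $O(1/\varepsilon)$ times.

The square-root term has a different source. If a narrow encoder is accurate at a long context, then most of the fall in the Bayes loss must occur early. Define

$$\vartheta_m(x)=\min\{1,m/x\}\,\log(e+x/m),\qquad x>0 .$$

**Lemma 2.** *In any model, for all $m,n,n'\ge1$,*

$$H_n-H_{n'}\le\mathcal E_{n'}^\star(m)+4\vartheta_m(n).$$

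Keeping separate features for the first $n$ lengths leaves about $\vartheta_m(n)/\varepsilon$ further drops. These two costs balance at $n\asymp\kappa_0$.

## 4 FEATURES THAT CANNOT BE REUSED

Theorem 1 only concatenates existing features. The next result shows that, in the worst case, designing the features jointly saves at most a constant factor.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $m\ge5$, $N\in\{1,2,\dots\}\cup\{\infty\}$, $0<\varepsilon\le\varepsilon_0$, and $\delta>0$, there are a regular model and an integer $1\le J\le N$ such that*

1. *$\mathcal E_n^\star(m)\le\delta$ for every $n\ge1$;*
2. *every encoder $\phi$ of width at most $c\,m\kappa$ satisfies $\frac1J\sum_{n=1}^J\mathcal E_n(\phi)>\varepsilon$.*

The second statement bounds an average. It therefore also applies to mixed-length training on $\{1,\dots,J\}$, even with perfect optimization.

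We first build a finite model. Each input displays its label, but the display is occasionally flipped. A flipped input carries two secret tags, and knowing either tag is enough to recognize it. One tag has a common location. The other has a location tied to one context length, and it becomes known exactly one step before the first. At that length, and only then, the predictor needs features for the second location.

**Tasks.** Fix positive integers $J,L,R$ with $R\le J$, and a prime $q>\max\{R,L\}$. Put

$$p=\frac{R}{16J}.$$

There are $R$ regions. Draw distinct release times $t_1,\dots,t_R$ uniformly from $[8J]=\{1,\dots,8J\}$. For each region $i$, independently draw a uniform index $l_i\in[L]$ and uniform tags $u_i^*,v_i^*\in\mathbb F_q$.

For $j\in[8J+1]$, define a message $\mu_j\in\mathbb F_q^5$. It lists $(i,l_i,u_i^*)$ for the region with $t_i=j$, and $(i',v_{i'}^*)$ for the region with $t_{i'}=j-1$. Zeros indicate that no such region exists. Let $f_j$ be an $\mathbb F_q^5$-valued polynomial of degree at most $2j-1$, with constant term $\mu_j$ and independent uniform remaining coefficients. The task consists of all these choices.

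**Examples.** Given the label $Y$, generate an input $x=(i,s,v,u,\omega)$ as follows.

1. Draw a uniform region $i\in[R]$ and a flip $F\sim\mathrm{Bernoulli}(p)$. Display $s=(-1)^FY$.
2. Draw $v\in\mathbb F_q$ and $u\in\mathbb F_q^{[8J]\times[L]}$ uniformly. If $F=1$, overwrite $v$ by $v_i^*$ and $u_{t_i,l_i}$ by $u_i^*$.
3. Draw $\xi\in\mathbb F_q\setminus\{0\}$ uniformly and attach the share $\omega=(\xi,f_1(\xi),\dots,f_{8J+1}(\xi))$.

At length $n$, call region $i$ *open* if $t_i<n$ or the context contains a flipped example from it. Otherwise call it *active* if $t_i=n$, and *hidden* if $t_i>n$. With $\operatorname{ent}$ denoting binary entropy, define

$$B_n=\operatorname{ent}(p)\,\mathbb P(\text{the query's region is hidden}),\qquad \Delta=\frac{\gamma\,p\log(1/p)}{24J},\qquad\gamma=10^{-4}.$$

Note that $B_{8J+1}=0$.

**Proposition 4.** *The finite model has the following properties.*

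*(a) $H_n\ge B_n$ for $n\le8J+1$.*

*(b) For each $n\le8J+1$, there is an encoder $\phi_n$ of width at most $5RL$, taking at most $2Rq^{L+1}$ values, with*

$$\mathcal L_n(\phi_n)\le B_n+O\big((J^2+\log q)/q\big).$$

*The implied constant is absolute.*

*(c) Consider predictors for the lengths $1,\dots,J$ that share an encoder. Suppose either that the heads are linear and the width is at most $RLJ/80$, or that the heads are arbitrary and the encoder takes at most $2^{LJ/6}$ values. Then their expected losses satisfy*

$$\frac1J\sum_{n=1}^J(\mathrm{loss}_n-B_n)\ge\Delta .$$

The main difficulty is the factor $R$ in (c). Only one region is active at a time, so an encoder could try to use the same coordinates in all regions. However, the head must keep its predictions in the hidden regions nearly constant. We use this to show that one signed sum of feature vectors stores order $RLJ$ independent bits.

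Appendix A.5 converts the finite model into a regular one. Its base density is a mixture of unit-covariance Gaussians, a multivariate form of the family in the transfer experiment of Anonymous (2027).

## 5 FLEXIBLE PREDICTION HEADS

Anonymous (2027) separates the information that features retain from the ability of a linear head to use it. With an unrestricted head, the excess loss is

$$\mathcal I_n(\phi)=H(Y\mid\phi(X),C_n)-H_n=I(Y;X\mid\phi(X),C_n)\le\mathcal E_n(\phi).$$

Width is no longer a constraint, since one real number can encode the input. We instead say that an encoder uses $k$ bits if it takes at most $2^k$ values.

**Theorem 5.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, some regular model has both of the following properties.*

1. *For every $n$, an encoder using $C\log(1/\varepsilon)$ bits achieves $\mathcal E_n\le\varepsilon/2$.*
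2. *Every encoder with $\mathcal I_n(\phi)\le\varepsilon$ for all $n$ needs at least $c/\varepsilon$ bits.*

The grouping in the proof of Theorem 1 gives a shared encoder with $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits whenever the first property holds. The gap is therefore optimal up to a logarithm.

This gap requires the unlabeled query to carry information about the task.

**Proposition 6.** *If $\frac12(P_{\tau,+}+P_{\tau,-})$ does not depend on $\tau$, then $\mathcal I_n(\phi)\le\mathcal I_{n'}(\phi)$ for every encoder and all $n\le n'$.*

Under this condition, features that work at the longest context also work at shorter ones, provided the replacement head is unrestricted.

## 6 SCOPE

The lower bounds are worst-case statements. The dimension $d$ and the regularity constants of the hard models are large and depend on $m,N,\varepsilon,\delta$. The results therefore concern widths far below $d$, and they are consistent with both the fixed-model rates and the experiment of Anonymous (2027). They show that the smoothness hypotheses of that paper do not by themselves make features transferable.

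We measure log loss on queries drawn from the task. We make no claim about squared score error under an independent query law. We also leave open the sharp factor for $m\le4$, for fixed $d$, and for linear heads under the condition of Proposition 6.

## A PROOFS

### A.1 Elementary facts

**Threshold patterns.** Given $U$ affine functions on $\mathbb R^M$, the list recording which of them are positive takes at most

$$S(U,M)=\sum_{j\le M}\binom Uj\tag{1}$$

values. This is the standard bound for hyperplane arrangements, and it also follows from Sauer (1972). We use the usual estimates $\log S(U,M)\le M\log(eU/M)$ for $1\le M\le U$, and $\log S(U,M)\le U\operatorname{ent}(a)$ for $M\le aU$ and $a\le1/2$.

**The rate function.** The function $\vartheta_m$ lies in $[1,2]$ on $(0,m]$ and decreases afterwards. Hence

$$\vartheta_m(x')\le2\vartheta_m(x)\qquad\text{for }x\le x'.\tag{2}$$

We also have $\kappa_0\ge\varepsilon^{-1/2}\ge1$ and

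$$\frac\varepsilon2\le\frac{\vartheta_m(\kappa_0)}{\kappa_0}\le2\varepsilon.\tag{3}$$

To verify (3), put $y=1/(m\varepsilon)$ and $x=\kappa_0/m=\min\{y,\sqrt{y\log(e+y)}\}$, and consider the ratio $\vartheta_m(\kappa_0)/(\varepsilon\kappa_0)$. If $y\le1$, then $x=y$ and the ratio is $\log(e+y)\in[1,2]$. If $y\ge1$, then $\sqrt y\le x\le y$ and the ratio is $\log(e+x)/(x^2/y)$. Its numerator and denominator both lie between $\frac12\log(e+y)$ and $\log(e+y)$.

### A.2 Proof of Lemma 2

We use normalized maximum likelihood (Shtarkov, 1987). Bounds on its regret for logistic regression with arbitrary designs and unbounded weights are known; see Qian et al. (2024) and Chardon et al. (2026). We include a short derivation of the version we need.

*Proof.* Fix an encoder $\phi$ of width $m$ and inputs $x_1,\dots,x_n$. Let $P_{w,b}(y)$ be the logistic likelihood of $y\in\{\pm1\}^n$. For independent standard logistic variables $\zeta_j$, this is the probability that the numbers $w^\top\phi(x_j)+b-\zeta_j$ have sign pattern $y$. For fixed $\zeta$, these numbers are affine in $(w,b)\in\mathbb R^{m+1}$. By (1),

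$$\sum_y\sup_{w,b}P_{w,b}(y)\le\mathbb E_\zeta\,\#\{\text{patterns attained by some }(w,b)\}\le S(n,m+1).$$

Normalizing the supremum gives a distribution $Q(y\mid x_{1:n})\ge P_{w,b}(y)/S(n,m+1)$ for all $(w,b)$.

Now draw a task, a context $C_{n'}$, and $n$ further independent queries $(X_j,Y_j)$ from that task. Apply the last inequality with $(w,b)$ computed from $C_{n'}$ by any head. Taking expectations and then the infimum over heads gives

$$H(Y_{1:n}\mid X_{1:n})\le\mathbb E[-\log Q(Y_{1:n}\mid X_{1:n})]\le n\mathcal L_{n'}(\phi)+\log S(n,m+1).$$

In the other direction,

$$H(Y_{1:n}\mid X_{1:n})\ge\sum_{j=1}^nH\big(Y_j\mid X_j,(X_i,Y_i)_{i\ne j}\big)\ge nH_n .$$

The last step holds because $n-1$ labeled queries can be simulated from $C_n$. Draw fair labels, and each time take the next unused example of that class.

It remains to check that $n^{-1}\log S(n,m+1)\le4\vartheta_m(n)$. For $n\le m+1$, the left side is $\log2$ and $\vartheta_m(n)\ge1/2$. For $n>m+1$, it is at most $(2m/n)(1+\log(n/m))\le4\vartheta_m(n)$. Taking the infimum over $\phi$ proves the lemma. □

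### A.3 Proof of Theorem 1

*Proof.* For each $n\le N$, choose $\phi_n$ of width $m$ with $\mathcal E_n(\phi_n)\le3\varepsilon/4$. Group the lengths by the value of $\lfloor4H_n/\varepsilon\rfloor$. Let $\phi$ concatenate the encoders of the smallest length in each group.

If $a$ is the smallest length in the group of $n$, the head at length $n$ can keep only $a$ examples per class. Thus

$$\mathcal L_n(\phi)\le\mathcal L_a(\phi_a)\le H_a+3\varepsilon/4\le H_n+\varepsilon .$$

There are at most $N$ groups. For a second bound, put $n_0=\lceil\kappa_0\rceil$. For $n_0\le n'\le N$, Lemma 2 together with (2) and (3) gives

$$0\le H_{n_0}-H_{n'}\le\varepsilon/2+16\varepsilon\kappa_0 .$$

These lengths occupy at most $4+64\kappa_0$ groups, and the lengths below $n_0$ occupy at most $\kappa_0$ more. Since $\kappa_0\ge1$, there are at most $70\kappa$ groups. □

### A.4 Proof of Proposition 4

Let $\mathcal D_n$ consist of the context, the query's share $\omega$, all pairs $(t_i,l_i)$, and the messages $\mu_1,\dots,\mu_n$. It determines the status of every region.

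The context and query contain at most $2n+1$ distinct evaluation points, all nonzero. For $j>n$, the polynomial $f_j$ has $2j-1\ge2n+1$ uniform nonconstant coefficients. Its values at these points are therefore uniform and independent of the messages.

Apart from the shares, the tags of a region affect only its flipped examples. Consequently, given $\mathcal D_n$, both tags of a hidden region are independent and uniform. The tag $v_i^*$ of an active region is also uniform. This gives the conditional law of the query.

> **Query law.** Given $\mathcal D_n$, the query's region $i$, display $s$, and flip $F$ are independent. The first two are uniform and $F\sim\mathrm{Bernoulli}(p)$. Given these variables too, $(v,u)$ is uniform if $F=0$ or if $i$ is hidden. If $F=1$ and $i$ is active, then $(v,u)$ is uniform subject to $u_{n,l_i}=u_i^*$.

*Proof of (a).* In a hidden region, $F$ remains $\mathrm{Bernoulli}(p)$ given $(X,\mathcal D_n)$. Since $Y=(-1)^Fs$, we get $H_n\ge H(Y\mid X,\mathcal D_n)\ge B_n$. □

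*Proof of (b).* Put $\chi(a)=(\cos(2\pi a/q),\sin(2\pi a/q))$. For each region $i'$, include the features

$$s\,\mathbf 1\{i=i'\}\,\big(1,\chi(v),\chi(u_{n,1}),\dots,\chi(u_{n,L})\big),$$

omitting the $u$ terms when $n=8J+1$. The width is at most $R(3+2L)\le5RL$, and there are at most $2Rq^{L+1}$ values. The predicted log odds of a flip equal $-s\widehat z$. They can be any affine function of the listed $\chi$ terms, chosen separately in each region.

With probability $O(J^2/q)$, two evaluation points in the context coincide. In that case predict $\widehat z=0$. Otherwise the head recovers $\mu_1,\dots,\mu_n$ by interpolation from $2n$ points. It also sees which context examples are flipped. It therefore knows every status, the tag $v_i^*$ of each open region, and $(l_i,u_i^*)$ for an active region.

In a hidden region, use flip log odds $\log(p/(1-p))$, which gives loss $\operatorname{ent}(p)$. In an open region, use

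$$\log q-\Gamma\big(1-\chi(v)^\top\chi(v_i^*)\big),$$

with $\Gamma$ so large that this is at most $-\log q$ whenever $v\ne v_i^*$. The loss is at most $\log(1+1/q)$ unless an unflipped query matches the tag. That event has probability at most $1/q$ and costs $\log(1+q)$. In an active region, do the same with $u_{n,l_i}$ and $u_i^*$. Summing these contributions proves (b). □

*Proof of (c).* Suppose the average of $\mathrm{loss}_n-B_n$ is less than $\Delta$. Put $\Lambda=\log(1/p)$ and $k=\lceil R/2\rceil$. Since $p\le1/16$, we have $\Lambda>1$.

**Step 1: scalar loss bounds.** For a given context, define

$$g(x)=-s\widehat z(x)-\log\frac p{1-p}.$$

The losses on flipped and unflipped queries are

$$\ell_1(g)=\log\Big(1+\frac{1-p}pe^{-g}\Big),\qquad\ell_0(g)=\log\Big(1+\frac p{1-p}e^{g}\Big).$$

They satisfy $p\ell_1+(1-p)\ell_0=\operatorname{ent}(p)+D(g)$, where $D(g)=\log(1-p+pe^g)-pg$. The function $D$ is convex, with $D(0)=D'(0)=0$ and $D''\ge p(1-p)/e\ge p/3$ on $[-1,1]$. Hence

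$$D(g)\ge\frac p6\min\{g^2,|g|\}.\tag{4}$$

Also,

$$g\le\tfrac34\Lambda\ \Rightarrow\ p\,\ell_1(g)\ge\tfrac14p\Lambda,\qquad\quad g\ge\tfrac14\Lambda\ \Rightarrow\ (1-p)\ell_0(g)\ge\tfrac14p\Lambda.\tag{5}$$

The first implication follows from $1+(1-p)p^{-1/4}\ge p^{-1/4}$. For the second, the inequality $\log(1+x)\ge x/2$ on $[0,1]$ gives the lower bound $p^{3/4}/2=pe^{\Lambda/4}/2\ge p\Lambda/4$.

**Step 2: contexts with an active region.** Let $\mathcal G_n$ be the event that one region is active and at least $k-1$ are hidden. Fix $n\le J$.

Some region has release time $n$ with probability $R/(8J)$. Condition on this event and on the identity of that region. Any given region has a flipped context example with probability at most $2np/R\le1/8$. Each other region has release time below $n$ with probability $(n-1)/(8J-1)\le1/8$, so it fails to be hidden with probability at most $1/4$. By Markov's inequality, at least $(R-1)/2\ge k-1$ of the other regions are hidden with probability at least $1/2$. Therefore

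$$\mathbb P(\mathcal G_n)\ge\frac R{8J}\Big(\frac12-\frac18\Big)\ge\frac R{24J}.$$

Define the nonnegative variable

$$Z_n=\sum_{i\text{ hidden}}\mathbb E[D(g(X))\mid\mathcal D_n,i]+\sum_{i\text{ active}}\mathbb E[\ell_F(g(X))\mid\mathcal D_n,i],$$

where the conditioning includes that the query lies in region $i$. By the query law, $\mathrm{loss}_n-B_n\ge\mathbb EZ_n/R$. Our assumption thus gives

$$\frac1J\sum_{n=1}^J\mathbb E[Z_n\mid\mathcal G_n]\le\gamma p\Lambda.\tag{6}$$

**Step 3: coupling contexts of different lengths.** For $a\in[k]$ and $n\in[J]$, consider the following experiment. Draw $\mathcal D_n$ conditionally on $\mathcal G_n$. Choose a uniform ordered list of $k-1$ distinct hidden regions, and insert the active region at position $a$. Call the result $I=(I_1,\dots,I_k)$. Let $l$ and $u^*$ be the index and the $u$-tag of the active region.

The variables $I,\omega,l,u^*$ are independent and uniform on their ranges, for every $(a,n)$. Indeed, the statuses depend only on the release times and on the regions and flips of the context examples. The law of these variables is invariant under permutations of the regions. The indices and tags are independent of them, and a single share is uniform and independent of all the variables just listed.

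Let $\Pi=[k]\times[J]\times[L]$ and $U=|\Pi|$. Draw one uniform pair $(I,\omega)$. For each $\pi=(a,n,l)\in\Pi$, draw data $\mathcal D_\pi$ from experiment $(a,n)$ conditioned on $(I,\omega,l)$, independently given $(I,\omega)$. Let $g_\pi$ be the resulting score function and $u_\pi^*$ the active $u$-tag. Given $(I,\omega)$, these tags are independent and uniform.

Independently draw fair bits $(\beta_\pi)_{\pi\in\Pi}$, fair signs $\sigma_1,\dots,\sigma_k$, and uniform triples $(s_a,v_a,\widetilde u_a)$ for $a\in[k]$. Form the inputs

$$x_a=(I_a,s_a,v_a,u_a,\omega),\qquad a\in[k].$$

Here $u_a$ equals $\widetilde u_a$, except that its $(n,l)$ entry is replaced by $u^*_{(a,n,l)}$ whenever $\beta_{(a,n,l)}=1$.

Fix $\pi=(a,n,l)$ and condition on $(I,\mathcal D_\pi,\beta_\pi)$. All the $s$, $v$, and $u$ entries of these inputs are independent and uniform, with one exception: the $(n,l)$ entry of $u_a$ equals $u_\pi^*$ if $\beta_\pi=1$. By the query law, $x_a$ is distributed as a query in the active region with flip $\beta_\pi$. Each other $x_{a'}$ is distributed as a query in its hidden region.

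Averaging over $l$ restores the law of $\mathcal D_n$ given $\mathcal G_n$. Hence, for uniform $\pi=(a,n,l)$, inequality (6) gives

$$\mathbb E\sum_{a'\ne a}D(g_\pi(x_{a'}))+p\,\mathbb E[\ell_1(g_\pi(x_a))\mid\beta_\pi=1]+(1-p)\,\mathbb E[\ell_0(g_\pi(x_a))\mid\beta_\pi=0]\le\gamma p\Lambda.\tag{7}$$

**Step 4: decoding the bits.** By (5) and (7), the following holds except with probability $2\gamma$:

$$g_\pi(x_a)>\tfrac34\Lambda\ \text{ if }\beta_\pi=1,\qquad g_\pi(x_a)<\tfrac14\Lambda\ \text{ if }\beta_\pi=0.\tag{8}$$

First suppose the encoder takes at most $2^{LJ/6}$ values. Set $\widehat\beta_\pi=\mathbf 1\{g_\pi(x_a)>\Lambda/2\}$, which errs with probability at most $2\gamma$. Once all randomness other than the bits is fixed, the vector $\widehat\beta$ is a function of $\phi(x_1),\dots,\phi(x_k)$. It therefore takes at most $2^{U/6}\le e^{0.12U}$ values.

Now suppose the heads are linear and the width is $M\le RLJ/80\le U/40$. Put

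$$\Xi_\pi=\sigma_a\sum_{a'\ne a}\sigma_{a'}g_\pi(x_{a'}),\qquad\Psi_\pi=\sum_{a'\ne a}\min\{g_\pi(x_{a'})^2,|g_\pi(x_{a'})|\}.$$

By (4) and (7), $\mathbb E\Psi_\pi\le6\gamma\Lambda$. Averaging over the signs, and separating terms of magnitude at most one from the rest, gives

$$\mathbb E_\sigma|\Xi_\pi|\le\Big(\sum_{a'\ne a}g_\pi(x_{a'})^2\Big)^{1/2}\le\sqrt{\Psi_\pi}+\Psi_\pi .$$

Since $\Lambda>1$, we obtain $\mathbb E|\Xi_\pi|\le(\sqrt{6\gamma}+6\gamma)\Lambda$. Define

$$\widehat\beta_\pi=\mathbf 1\{g_\pi(x_a)+\Xi_\pi>\Lambda/2\}.$$

This is correct whenever (8) holds and $|\Xi_\pi|<\Lambda/4$. By Markov's inequality, its error probability is at most $4\sqrt{6\gamma}+26\gamma<1/4$.

Once all randomness other than the bits is fixed, the quantity

$$g_\pi(x_a)+\Xi_\pi=\sigma_a\sum_{a'=1}^k\sigma_{a'}g_\pi(x_{a'})$$

is a fixed affine function of the single vector

$$\sum_{a'=1}^k\sigma_{a'}s_{a'}\phi(x_{a'})\in\mathbb R^M .$$

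This vector does not depend on $\pi$. By (1), $\widehat\beta$ takes at most $e^{U\operatorname{ent}(1/40)}\le e^{0.12U}$ values.

**Step 5: counting.** In either case, fix the other randomness so that the expected fraction of incorrect bits is at most $1/4$. The bits remain independent and fair. Subadditivity and concavity of entropy give

$$U\log2=H(\beta)\le H(\widehat\beta)+H(\beta\oplus\widehat\beta)\le0.12\,U+U\operatorname{ent}(1/4)<0.69\,U .$$

This contradicts $\log2>0.69$. □

### A.5 Passing to a regular model

Take any model with finitely many tasks and input set $[d]$. For $\lambda>2$, define its *noisy copy* by replacing each input $j$ with $\lambda e_j+Z\in\mathbb R^d$. Here $e_j$ is a standard basis vector, and the noises $Z$ are independent standard Gaussians conditioned on $\|Z\|\le\sqrt\lambda$. Rounding to the nearest point $\lambda e_j$ recovers the original input.

**Lemma 7.** *For each $\lambda>2$ there is a regular model with the following property. For every fixed $n$, as $\lambda\to\infty$, its law of $(C_n,X,Y)$ is at least $1-o(1)$ times the corresponding law of the noisy copy, as a measure.*

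*Proof.* Take $T(x)=x$ and $h=\frac1d\sum_j\mathcal N(\lambda e_j,I)$. Then

$$A(\eta)=\frac{\|\eta\|^2}2+\log\Big(\frac1d\sum_je^{\lambda\eta_j}\Big),\qquad p_\eta=\sum_j\operatorname{softmax}(\lambda\eta)_j\,\mathcal N(\lambda e_j+\eta,I).$$

Draw a task $\tau$ of the finite model and independent standard Gaussian vectors $W_+,W_-$. Set, coordinatewise,

$$\eta_y=\lambda^{-1}\log(P_{\tau,y}+\lambda^{-1})+\lambda^{-2}W_y .$$

We check regularity. A log-sum-exp of finitely many affine functions is convex and has bounded derivatives of every positive order. This gives the conditions on $A$. The prior is a finite Gaussian mixture with a common covariance, so its log density is a quadratic plus such a function. All moments of the parameters and of $X$ are finite.

The Bayes log odds are the difference of the two quantities $\log\mathbb E[e^{\eta_y^\top x-A(\eta_y)}\mid C_n]$. Each is at most $(\|x\|+\lambda)^2/2$. By Jensen's inequality, each is at least $-C_\lambda(1+\|x\|^2+\mathbb E[\|\eta_y\|^2\mid C_n])$ for a finite constant $C_\lambda$. This proves square integrability.

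The event $\|W_+\|,\|W_-\|\le\sqrt\lambda$ has probability $1-o(1)$ and is independent of $\tau$. Uniformly on this event,

$$\|\eta_y\|=O(\lambda^{-1}\log\lambda),\qquad\operatorname{softmax}(\lambda\eta_y)_j\ge(1-o(1))P_{\tau,y}(j).$$

On the ball $\|Z\|\le\sqrt\lambda$, the density ratio of $\mathcal N(\eta_y,I)$ to $\mathcal N(0,I)$ is $\exp(\eta_y^\top Z-\|\eta_y\|^2/2)\ge1-o(1)$. The ball has Gaussian probability $1-o(1)$. Hence $p_{\eta_y}$ is at least $1-o(1)$ times the class density of the noisy copy. Multiplying over the $2n+1$ inputs and averaging over tasks proves the claim. □

### A.6 Proofs of Theorems 3 and 5

We first transfer Proposition 4 to a regular model. Suppose $J,L,R$ satisfy $\Delta\ge2\varepsilon$, and put $\delta'=\min\{\delta,\varepsilon\}/4$. Choose $q$ so that the error in Proposition 4(b) is at most $\delta'$. Apply Lemma 7 to the lengths $n\le8J+1$. From now on, $H_n$, $\mathcal L_n$, and $\mathcal E_n$ refer to the regular model.

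Compose the predictors from Proposition 4(b) with rounding, and predict zero on contexts that are impossible in the finite model. Their losses are bounded independently of $\lambda$, and Lemma 7 implies that the total variation distance to the noisy copy tends to zero. Their expected losses therefore converge to those in the finite model.

Conversely, loss is nonnegative. Every predictor thus has loss in the regular model at least $1-o(1)$ times its loss in the noisy copy, uniformly over predictors. The noisy copy has the same Bayes loss as the finite model. For large $\lambda$, the rounded encoders $\phi_n$ consequently satisfy

$$B_n-\delta'\le H_n\le\mathcal L_n(\phi_n)\le B_n+2\delta'\qquad(n\le8J+1).\tag{9}$$

Hence $\mathcal E_n(\phi_n)\le\delta$ at these lengths. At longer lengths, use $\phi_{8J+1}$ and discard the extra examples. Since $B_{8J+1}=0$, the total loss is at most $2\delta'\le\delta$.

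Next take a shared encoder $\phi$ and heads satisfying either restriction in Proposition 4(c). In the noisy copy, use the same query noise $Z$ for all lengths, and condition on all the noises. This produces heads for the finite model and a shared encoder $j\mapsto\phi(\lambda e_j+Z)$ satisfying the same restriction. The average loss in the noisy copy is therefore at least $\frac1J\sum_{n\le J}B_n+\Delta$.

For large $\lambda$, passing to the regular model lowers this bound by at most $\delta'$. By (9), the average excess loss over the lengths $1,\dots,J$ is at least

$$\Delta-3\delta'>\varepsilon.\tag{10}$$

It remains to choose $J,L,R$. Put $c_0=\gamma/3840$, $c_1=c_0/8$, and $\varepsilon_0=c_1^2$.

*Proof of Theorem 3.* Let $m'=\lfloor m/5\rfloor\ge m/10$ and

$$J=\min\{N,\lfloor c_1\kappa_0\rfloor\},\qquad R=\min\{m',J\},\qquad L=\lfloor m'/R\rfloor .$$

Since $c_1\kappa_0\ge c_1\varepsilon^{-1/2}\ge1$, we have $J\ge1$ and $J\ge c_1\kappa/2$. Also $m/20\le RL\le m/5$, so the encoders $\phi_n$ have width at most $m$.

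These choices give $p\ge\frac1{160}\min\{1,m/J\}$ and $\log(1/p)\ge\log(e+J/m)$. Using (2) and (3),

$$\Delta\ge c_0\frac{\vartheta_m(J)}J\ge\frac{c_0}{2c_1}\cdot\frac{\vartheta_m(\kappa_0)}{\kappa_0}\ge2\varepsilon .$$

Thus (10) holds for all linear heads on every encoder of width at most $RLJ/80$. Since $RLJ/80\ge c_1m\kappa/3200$, the theorem follows. □

*Proof of Theorem 5.* Take $J=R=\lfloor c_1/\varepsilon\rfloor$, $L=1$, and $\delta=\varepsilon/2$. Then $p=1/16$ and $\Delta\ge c_0/J\ge2\varepsilon$. A prime $q=O(\varepsilon^{-3})$ makes the error in Proposition 4(b) at most $\delta'$. Each $\phi_n$ takes at most $2Rq^2$ values, so it uses $O(\log(1/\varepsilon))$ bits.

By (10), every encoder using at most $J/6$ bits has $\mathcal I_n(\phi)>\varepsilon$ for some $n\le J$. Finally, $J/6\ge c_1/(12\varepsilon)$. □

### A.7 Proof of Proposition 6

*Proof.* Let $C_n$ be an initial part of $C_{n'}$, and write $\Phi=\phi(X)$. The chain rule gives

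$$\mathcal I_n(\phi)\le I(Y,C_{n'};X\mid\Phi,C_n)=I(C_{n'};X\mid\Phi,C_n)+\mathcal I_{n'}(\phi).$$

Under the hypothesis, $(X,\Phi)$ is independent of $(C_n,C_{n'})$. The first term on the right is therefore zero. □
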